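# One control for several initial states: exact null control of a shear-thickening fluid in a disk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an incompressible shear-thickening fluid in a disk with no-slip wall, driven by a control that acts in the whole disk. The stress has growth exponent $2<p<4$. The viscosity is a $C^2$ function of the squared shear rate, with positive value and positive derivative at zero. We prove that finitely many arbitrary initial states can be brought exactly to rest, in any given time, by one and the same control. This control is continuous in time with values in $L^q$ for every finite $q$. If instead the control has a time derivative in $L^q$, $q>2$, flows with distinct regular initial values never meet.

**Key words.** Non-Newtonian fluids, simultaneous controllability, backward uniqueness.

**Mathematics Subject Classification:** Primary 76D55, Secondary 93B05, 76A05

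## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be the unit disk and $Q=\Omega\times(0,T)$. We study the controlled system

$$
\begin{aligned}
u_t-\operatorname{div}\sigma(Du)+(u\cdot\nabla)u+\nabla\pi&=f,\quad \operatorname{div}u=0&&\text{in }Q,\\
u&=0&&\text{on }\partial\Omega\times(0,T),\\
u(0)&=u_0&&\text{in }\Omega,
\end{aligned}\tag{1.1}
$$

where $Du$ is the symmetric gradient. A model for the stress is $\sigma(E)=\mu_0(1+|E|^2)^{(p-2)/2}E$ with $\mu_0>0$ and $2<p<4$. The general hypothesis is Assumption 1 below.

Wachsmuth and Roubíček [18] use two control spaces for (1.1). They prove existence of optimal controls in $L^2(Q)$. They derive optimality conditions in a subspace $F^s$ of $W^{1+s,2}(0,T;L^2)\cap L^2(0,T;W^{s,2})$, $s>0$, for initial values produced by an earlier flow. We ask whether controls from these spaces can erase that past: *can a single control steer different initial values to exactly the same state?*

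The answer separates the two spaces. Under Assumption 1, every finite set of initial values in the disk can be steered to rest by one control in $\bigcap_{q<\infty}C([0,T];L^q(\Omega))$. With controls in $F^s$, two distinct regular initial values never reach the same state. The first property is non-Newtonian, since the planar Navier–Stokes equations have backward uniqueness for every $f\in L^2(Q)$, see Bardos and Tartar [3].

Optimality conditions for less regular shear-thickening flows were obtained by Arada [2]. Local controllability of related models was studied by de Carvalho, Límaco, Menezes, and Thamsten [5] and by Guerrero and Takahashi [9]. There the control acts in a subdomain, and it is chosen for one initial value. We know of no earlier result on merging arbitrarily prescribed flows.

The closest constructions are the counterexamples to unique continuation and backward uniqueness for linear equations by Pliś [16], Miller [15], and Del Santo and Prizzi [8]. From them we take the idea of passing a solution to ever higher frequencies. In those examples the coefficients and the solution are designed together. Here the initial values are given, and the viscosity can be changed only by moving the fluid.

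We restrict ourselves to the disk because it has two families of Stokes modes that a swirling flow does not couple. One family is concentrated at the wall, and the other fills the domain. A weak shear layer at the wall damps the first and hardly affects the second. This raises the frequency of the difference of two flows.

Section 2 collects preliminary results. Section 3 shows how small errors are removed, and Section 4 describes one increase of frequency. The main result is Theorem 5.3, and its counterpart for $F^s$ is Proposition 5.4. Consequences and limitations are discussed in Section 6.

## 2 Notation and preliminary results

Let $H$ and $V$ be the closures of the divergence-free fields in $C_c^\infty(\Omega)^2$ with respect to the $L^2$- and $H^1$-norm. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $P$ for the projection onto $H$. The norms $\|\cdot\|_{L^q}$ refer to space and time. The space of traceless symmetric $2\times2$ matrices is $\mathbb S$, and $\xi\odot\xi'=\frac12(\xi\otimes\xi'+\xi'\otimes\xi)$. We fix $\zeta\in C_c^\infty(0,1)$ with $\int\zeta^2=1$.

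**Assumption 1** *The stress is $\sigma(E)=\mu(|E|^2)E$ with $\mu\in C^2[0,\infty)$ and $\kappa:=\mu'(0)>0$. There are $p\in(2,4)$ and $C_1,C_2>0$ such that, as quadratic forms on symmetric matrices,*

$$C_1(1+|E|)^{p-2}I\le\sigma'(E)\le C_2(1+|E|)^{p-2}I.$$

This assumption is in force throughout. Integration along segments gives

$$
\begin{aligned}
(\sigma(E+E')-\sigma(E)):E'&\ge c\big((1+|E|)^{p-2}|E'|^2+|E'|^p\big),\\
|\sigma(E+E')-\sigma(E)|&\le C\big((1+|E|)^{p-2}|E'|+|E'|^{p-1}\big).
\end{aligned}\tag{2.1}
$$

After the substitution $u(x,t)=\nu\tilde u(x,\nu t)$ with $\nu=\mu(0)/2$, we may assume $\mu(0)=2$. Then

$$\sigma'(E)=2I+\kappa\big(|E|^2I+2E\otimes E\big)+O(|E|^4)\quad\text{as }E\to0.\tag{2.2}$$

### 2.1 The difference of two flows

For $u_0\in H$ and $f\in L^2(Q)$, problem (1.1) has a unique weak solution in $C([0,T];H)\cap L^p(0,T;V\cap W^{1,p})$. All functions in the latter space are admissible test functions [11, 14].

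A *stirring* of duration $\tau$ is a smooth divergence-free field $U$ on $\bar\Omega\times[0,\tau]$ that vanishes on $\partial\Omega$ and for $t$ near $0$ and $\tau$. It is the flow starting from rest for the control

$$f_U:=U_t-\operatorname{div}\sigma(DU)+(U\cdot\nabla)U.$$

The flow with the same control and initial value $y_0$ is $U+y$, where $y(0)=y_0$ and

$$y_t=P\operatorname{div}\big(\sigma(DU+Dy)-\sigma(DU)-U\otimes y-y\otimes U-y\otimes y\big).\tag{2.3}$$

We say that $U$ *carries* $y_0$ to $y(\tau)$. Stirrings can be concatenated, and *waiting* means $U=0$. If $|U|\le2$, then testing with $y$ yields

$$\frac{d}{dt}\|y\|^2+c\,\mathcal E\le C\|y\|^2,\qquad \mathcal E(t):=\int_\Omega(1+|DU|)^{p-2}|Dy|^2+|Dy|^p\,dx.\tag{2.4}$$

We will compare $y$ with solutions of the linearized equation

$$z_t=P\operatorname{div}\big(\sigma'(DU)Dz-U\otimes z-z\otimes U+R\big).\tag{2.5}$$

**Lemma 2.1** *Let $U$ be a stirring of duration $\tau\le1$ with $|U|,|\nabla U|\le1$. Let $z\in L^2(0,\tau;H^2\cap V)\cap H^1(0,\tau;H)$ solve (2.5), with $\|\nabla z\|_{L^4}\le1$. Then*

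$$\sup_t\|y-z\|+\|\nabla(y-z)\|_{L^2}\le C\Big(\|y(0)-z(0)\|+\|R\|_{L^2}+\|\nabla z\|_{L^4}^{p/2}\Big).$$

*Proof.* The linearization error of $\sigma$ is at most $C(|Dz|^2+|Dz|^{p-1})$. By (2.1), $e=y-z$ satisfies

$$\frac12\frac d{dt}\|e\|^2+c\int_\Omega\big(|De|^2+|De|^p\big)\le\int_\Omega|\nabla(U+z)||e|^2+C\int_\Omega\big(|R|+|z|^2+|Dz|^2+|Dz|^{p-1}\big)|\nabla e|.$$

The first integral on the right is at most $C\|\nabla(U+z)\|\,\|e\|\,\|\nabla e\|$. Now apply the inequalities of Korn, Young, and Gronwall, and use $p<4$. $\square$

For $z=e^{-tA}W$, where $A=-P\Delta$ is the Stokes operator, we have $\|\nabla z\|_{L^4}\le C\|\nabla W\|$.

We also need the classical identities for the Dirichlet quotient [1, 3]. Let $z\neq 0$ be a strong solution of $z_t=P\operatorname{div}(\mathbb ADz)+v$ with a symmetric tensor $\mathbb A$. Put $\lambda=\|z\|^{-2}\int\mathbb ADz:Dz$ and $\mathcal R=-P\operatorname{div}(\mathbb ADz)-\lambda z$. Since $(\mathcal R,z)=0$, differentiation gives

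$$\dot\lambda\,\|z\|^2=\int_\Omega\mathbb A_tDz:Dz-2\|\mathcal R\|^2+2(\mathcal R,v),\qquad \frac d{dt}\log\|z\|=-\lambda+\frac{(v,z)}{\|z\|^2}.\tag{2.6}$$

### 2.2 The Stokes operator in the disk

The *spectrum* of $W\in H$ is the set of eigenvalues of $A$ occurring in its expansion. Put $\Lambda(W)=\|\nabla W\|^2/\|W\|^2$. By (2.6), $\Lambda(e^{-tA}W)$ is nonincreasing. Together with the usual smoothing estimate we have, for $0<t\le1$,

$$\|e^{-tA}W\|\ge e^{-t\Lambda(W)}\|W\|,\qquad \|e^{-tA}W\|_{C^k(\bar\Omega)}\le C_k\,t^{-k-1}\|W\|.\tag{2.7}$$

In polar coordinates, $H$ is the orthogonal sum of the spaces $H_j$, $j\ge0$, of fields whose polar components have angular frequency $j$. Their Cartesian components have frequencies $j\pm1$. Hence, for $j\ge1$, $z\in V\cap H_j$, and smooth radial $\chi$,

$$\|\nabla(\chi z)\|\ge(j-1)\|\chi z/r\|.\tag{2.8}$$

The eigenvalues of $A$ in $H_j$ are $k^2$, where $k$ runs through the positive zeros of the Bessel function $J_{j+1}$. The eigenfunctions are $\nabla^\perp\psi$, where $\psi$ is the real or imaginary part of

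$$\big(J_j(kr)-J_j(k)r^j\big)e^{ij\theta}.\tag{2.9}$$

Standard facts on Bessel zeros [19] give the following.

- The least eigenvalue $\gamma_m$ in $H_m$ satisfies $m^2<\gamma_m=m^2+O(m^{4/3})$. We fix a corresponding unit eigenfunction $\varphi_m$.
- The eigenvalues in $H_0$ are simple, and those of size $O(m^2)$ have gaps $O(m)$.

For $N\ge1$, a field $Y$ is called *$N$-regular* if $Y=e^{-A/N}W$ with $0\ne W\in V$ and $\Lambda(W)\le N^2$. This property is preserved by $e^{-tA}$, $t\ge 0$. Every nonzero field with spectrum in $[0,N^2]$ has it. Finally, we write

$$y\approx_\delta Y\quad\text{if}\quad\|y-Y\|\le\delta\|Y\|,\qquad\qquad\delta_N:=\exp(-N^{5/4}).$$

## 3 Correction of small errors

An error of low frequency decays more slowly than a field $Y$ of high frequency, and would eventually dominate. We remove such errors by changing the viscosity. This has an effect only where $DY\neq0$, so we first bound $DY$ from below. As in the method of Lebeau and Robbiano [12], a loss of roughly exponential size in the frequency will be outweighed by dissipation.

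**Lemma 3.1** *There is $C_0$ such that, for every $N$-regular $Y$ and $0<\eta\le\frac12$, the set $\{x\in\Omega:|DY(x)|<\eta^{C_0N}\|Y\|\}$ has measure at most $C_0\eta$.*

*Proof.* Let $\psi$ be as in (2.9). Since $k>j$, $J_j(j)\ge c(1+j)^{-1/3}$, and $|J_j'|\le1$, see [19], we have

$$\|\nabla\psi\|^2=k^{-2}\|\Delta\psi\|^2\ge\pi\int_0^kJ_j(s)^2s\,ds\ge c.$$

Bessel's integral expresses $J_j(kr)e^{ij\theta}$ as an average of plane waves $e^{ik\xi\cdot x}$, $|\xi|=1$, with coefficients of modulus one. Also $r^je^{ij\theta}=(x_1+ix_2)^j$. Thus the normalized eigenfunctions are entire, and their gradients are bounded by $e^{Ck}$ on $\{x\in\mathbb C^2:|x|\le12\}$.

There are $O(k^2)$ eigenvalues $k_i^2\le k^2$. On this complex ball, (2.7) therefore gives

$$|DY|\le\|W\|\Big(\sum_ie^{2Ck_i-2k_i^2/N}\Big)^{1/2}\le e^{C'N}\|Y\|.$$

Some entry of $DY$ has modulus at least $c\|Y\|$ at some $x_0\in\Omega$.

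We use Cartan's estimate [13, Lecture 11]: if $\phi$ is holomorphic for $|s|\le4e$ with $|\phi(0)|=1$, then $\log|\phi|\ge-\log(15e^3/\eta)\log\max|\phi|$ on $\{|s|\le2\}$, outside disks whose radii sum to at most $2\eta$. Apply this to the normalized entry on each ray $x_0+s\xi$, and integrate over the directions $\xi$. $\square$

The next lemma produces a prescribed mean tensor from rapid oscillations, a device familiar from convex integration [7]. Put $L=14+2/(p-2)$.

**Lemma 3.2** *Let $N$ be sufficiently large, $h=N^{-2}$, and $0<\delta\le\delta_N$. Let $Y_0$ be $N$-regular with $\|Y_0\|\le\delta^L$, and let $y_0\approx_\delta Y_0$. Then a stirring of duration at most $3h$, with $|f_U|+|\nabla U|\le1/N$, carries $y_0$ to a field $y_1\approx_{\delta/N}e^{-3hA}Y_0$.*

*Proof.* Set $\varepsilon=\|Y_0\|$ and $Y(t)=e^{-tA}Y_0$, so that $\|Y(t)\|\ge e^{-3}\varepsilon$ on $[0,3h]$. We write $a\lesssim b$ for $a\le N^{CN}b$, with $C$ independent of $N$, $\delta$, and the data. For large $N$, the factor $N^{CN}$ is smaller than any fixed negative power of $\delta$. By (2.7), every derivative of $Y$ is $\lesssim\varepsilon$.

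*Step 1: the required change of viscosity.* For $h\le t\le2h$ define

$$F=\frac2h\,DA^{-1}e^{-tA}(y_0-Y_0),\qquad M=\frac{F\otimes DY+DY\otimes F-(F:DY)I}{|DY|^2+\vartheta^2},$$

where $\vartheta=\eta^{C_0N+1}\varepsilon$ and $\eta=N^{-10}$. Then $M$ is a smooth field of symmetric endomorphisms of $\mathbb S$. It is $\lesssim\delta$, and so is each of its derivatives. Moreover,

$$M\,DY=\frac{|DY|^2}{|DY|^2+\vartheta^2}\,F,\qquad|F|\le CN^6\delta\varepsilon.$$

Lemma 3.1 yields

$$\int_\Omega|M\,DY-F|\,dx\le CN^{-4}\delta\varepsilon.\tag{3.1}$$

*Step 2: the stirring.* Let $\xi_j$ be the unit vector with angle $j\pi/6$, and let $S_j=\sqrt2\,\xi_j^\perp\odot\xi_j$, for $j=0,1,2$. These are unit vectors of $\mathbb S$ at successive angles $\pi/3$. The tensors $I+2S_j\otimes S_j$ thus form a basis of the symmetric endomorphisms of $\mathbb S$, and their sum is $6I$. Choose

$$b=\delta^{0.99},\qquad\omega=\delta^{-0.4},\qquad\rho=\delta^{0.1}.$$

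Since $|M|=o(b)$, there are smooth functions $a_j>0$ with

$$\frac\kappa2\sum_ja_j^2\,(I+2S_j\otimes S_j)=2bI+M.$$

These functions and their derivatives are $\lesssim\sqrt b$. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ for $r\le1-\rho$, with $|\nabla^k\chi|\le C_k\rho^{-k}$. Put $\zeta_h(t)=\zeta(t/h-1)$ and

$$U=\nabla^\perp\Psi,\qquad\Psi=\sqrt2\,\omega^{-2}\zeta_h\,\chi\sum_ja_j\cos(\omega\xi_j\cdot x).$$

Then

$$|\Psi|\lesssim\delta^{1.295},\quad|U|+|U_t|\lesssim\delta^{0.895},\quad|\nabla U|\lesssim\delta^{0.495},\quad|\nabla^2U|\lesssim\delta^{0.095}.$$

This proves the bound on $|f_U|+|\nabla U|$. Up to an error $\lesssim\sqrt b/(\omega\rho)$, we have $DU=-\zeta_h\chi\sum_ja_jS_j\cos(\omega\xi_j\cdot x)$. By (2.2),

$$\sigma'(DU)-2I=\zeta_h^2\chi^2(2bI+M)+M_1+M_2\quad\text{on }\mathbb S.\tag{3.2}$$

Here $|M_2|\lesssim\delta^{1.29}$. The tensor $M_1$ is a finite sum of terms $\Gamma\cos(\omega\xi\cdot x)$, where $\xi\neq0$ is fixed, $\Gamma$ has compact support, $|\Gamma|\lesssim b$, and $|\nabla\Gamma|\lesssim b/\rho$.

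The field $Y$ solves (2.5) with $R=-(\sigma'(DU)-2I)DY+U\otimes Y+Y\otimes U$. Lemma 2.1 and $\varepsilon\le\delta^L$ give, on $[0,3h]$,

$$\sup_t\|y-Y\|+\|\nabla(y-Y)\|_{L^2}\lesssim\delta^{0.895}\varepsilon.\tag{3.3}$$

*Step 3: the final state.* By (2.4) we can end the stirring at a time $t_1\in[3h-bh,\,3h-bh+\delta^2]$ with $\|\nabla y(t_1)\|\le C\varepsilon/\delta$. The part of $y(t_1)-Y(3h)$ with spectrum above $\delta^{-6}$ then has norm at most $C\delta^2\varepsilon$.

Let $w_1$ be a unit field with spectrum in $[0,\delta^{-6}]$, and let $w(t)=e^{-(t_1-t)A}w_1$. Then $|Dw|\le C\delta^{-12}$ on $[0,t_1]$. On $[h,2h]$ we have the better bounds $|Dw|\le CN^4$ and $|\nabla^2w|\le CN^6$. Testing (2.3) with $w$ gives

$$(y(t_1)-e^{-t_1A}y_0,w_1)=-\int_0^{t_1}\!\!\int_\Omega\big[(\sigma'(DU)-2I)Dy-U\otimes y-y\otimes U+\mathcal N\big]:Dw,$$

where $|\mathcal N|\le C(|y|^2+|Dy|^2+|Dy|^p)$. We simplify the right-hand side as follows.

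- By (2.4), $\mathcal N$ contributes at most $C\delta^{-12}\varepsilon^2\le C\delta^2\varepsilon$.
- By (3.3), replacing $y$ by $Y$ in the other terms costs $\lesssim\delta^{1.79}\varepsilon$.
- After this replacement, one integration by parts shows that the terms containing $U=\nabla^\perp\Psi$ or $M_1$ are $\lesssim\delta^{1.29}\varepsilon$. The term containing $M_2$ obeys the same bound.
- Replacing $\chi$ by $1$ in (3.2) costs $\lesssim b\rho\varepsilon=\delta^{1.09}\varepsilon$.
- By (3.1), replacing $M\,DY$ by $F$ costs at most $CN^{-2}\delta\varepsilon$.

What remains is

$$-\int_0^{t_1}\!\!\int_\Omega\zeta_h^2\,(2b\,DY+F):Dw=-bh\,(AY(t_1),w_1)-(e^{-t_1A}(y_0-Y_0),w_1).$$

The last term cancels the initial error. By Taylor's formula, $Y(t_1)-bhAY(t_1)$ differs from $Y(3h)$ by $\lesssim b^2\varepsilon$. Taking the supremum over $w_1$, we obtain $\|y(t_1)-Y(3h)\|\le CN^{-2}\delta\varepsilon$. For large $N$ this is at most $\delta\|Y(3h)\|/N$. $\square$

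Applying the lemma $k$ times gives the following.

**Corollary 3.3** *Let $N$ be sufficiently large, $k\in\mathbb N$, $t=3k/N^2$, and $\delta=\delta_NN^{-k}$. Let $Y$ be $N$-regular with $\|Y\|\le\delta^L$, and let $y_0\approx_{\delta_N}Y$. Then a stirring of duration at most $t$, with $|f_U|+|\nabla U|\le1/N$, carries $y_0$ to a field $y_1\approx_\delta e^{-tA}Y$.*

## 4 Raising the frequency

For a large integer $m$ we set

$$\alpha=m^{-1/4},\qquad g=\alpha m^2,\qquad\tau=\frac{\alpha}{\log^2m},\qquad\ell=\sqrt\tau.$$

Note that $\alpha=o(\ell)$ and $\gamma_m\le m^2+g$.

### 4.1 A shear layer at the wall

Fix $\phi\in C_c^\infty([0,2))$ with $\phi(s)=s$ on $[0,1]$, and let $K^2=352/\kappa$. We use the following stirring of duration $\tau$:

$$U_m=K\sqrt\alpha\,\ell\;\zeta(t/\tau)\;\phi\Big(\frac{1-r}\ell\Big)\,x^\perp.$$

It is supported in $\{1-r\le2\ell\}$ and satisfies

$$|\nabla U_m|\le C\sqrt\alpha,\qquad|f_{U_m}|\le C\sqrt\alpha\,(\ell/\tau+1/\ell)\le C\log m.\tag{4.1}$$

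Consider (2.5) with $U=U_m$, $R=0$, and $z(0)\in V$. We have $\sigma'(DU_m)=2I+O(\alpha)$, and the spatial gradient of this tensor is $O(\alpha/\ell)=o(1)$. Testing Galerkin approximations with $Az$ yields a unique solution in the class of Lemma 2.1, with $\|\nabla z\|_{L^4}\le C\|\nabla z(0)\|$ uniformly in $m$.

Put $\mathcal T_mz(0)=z(\tau)$. The equation commutes with rotations, so it leaves every $H_j$ invariant.

**Lemma 4.1** *For large $m$ the following holds.*

*(i) $\|\mathcal T_m\varphi_m\|\le e^{-(m^2+10g)\tau}$.*

*(ii) There is a unit field $Z\in H_0$ with spectrum in $[0,m^2+6g]$ such that $\mathcal T_mZ$ has spectrum in $[m^2+5g,\infty)$ and*

$$e^{-(m^2+7g)\tau}\le\|\mathcal T_mZ\|\le1,\qquad\Lambda(\mathcal T_mZ)\le3m^2.$$

*Proof.* (i) In the layer $\Omega_\ell=\{1-r<\ell\}$ we have $|DU_m|^2\ge K^2\alpha\zeta^2/4$. By (2.2), $\sigma'(E)\ge(2+\frac\kappa2|E|^2)I$ for small $E$. Hence, for $z\in V\cap H_m$,

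$$\int_\Omega\sigma'(DU_m)Dz:Dz\ge\|\nabla z\|^2+44\,\alpha\zeta^2\int_{\Omega_\ell}|Dz|^2.$$

Let $\chi$ be a radial cut-off that vanishes outside $\Omega_\ell$ and equals $1$ for $1-r\le\ell/2$, with $|\nabla\chi|\le C/\ell$. Korn's inequality and (2.8) give

$$(m-1)^2\|\chi z\|^2\le2\|D(\chi z)\|^2\le4\int_{\Omega_\ell}|Dz|^2+C\ell^{-2}\|z\|^2.$$

Where $\chi\ne1$, we have $r^{-2}\ge1+\ell\ge1+11\alpha\zeta^2$. Applying (2.8) also to $\|\nabla z\|$, we find

$$\int_\Omega\sigma'(DU_m)Dz:Dz\ge\big[(m-1)^2(1+11\alpha\zeta^2)-C\log^2m\big]\|z\|^2.$$

The convective terms contribute at most $\|z\|^2$ to the energy identity. Integration in time proves (i).

(ii) Let $z=\Theta(r,t)x^\perp$ be a nonzero solution in $H_0$. The convective terms are gradients, and both $Dz$ and $DU_m$ are multiples of $e_r\odot e_\theta$. The equation becomes

$$\Theta_t=r^{-3}(r^3a\,\Theta_r)_r,\qquad2a=\mu(|DU_m|^2)+2\mu'(|DU_m|^2)|DU_m|^2.$$

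Here $a=1+O(\alpha)$, $|a_r|\le C$, and $|a_t|\le C\alpha/\tau$. Moreover, $a=1$ for $r\le1-2\ell$.

We use (2.6) with $v=0$, and normalize $\|z\|=1$ at the time considered. Write $\mathcal R=\varrho\,x^\perp$. The function $\mathcal H=(r^3a\Theta_r)^2+\lambda ar^6\Theta^2$ satisfies

$$\mathcal H_r=-2r^6a\,\Theta_r\varrho+\lambda(ar^6)_r\Theta^2.$$

Integrating $\mathcal H$ and $|\mathcal H_r|$ over $[\frac12,1]$ gives $\Theta_r^2\le C(\lambda+\sqrt\lambda\,\|\mathcal R\|)$ on this interval. With $\beta=\alpha\ell/\tau$, it follows that

$$\dot\lambda\le C\beta\big(\lambda+\sqrt\lambda\,\|\mathcal R\|\big)-2\|\mathcal R\|^2\le C(\beta+\beta^2)\lambda.$$

Now $\tau(\beta+\beta^2)=\alpha\ell+\alpha^2=o(\alpha)$. So $\lambda(0)\le m^2+6g$ implies $\lambda\le m^2+7g$ on $[0,\tau]$. By (2.6), the asserted inequalities hold for every unit $Z\in H_0$ with spectrum in $[0,m^2+6g]$.

Since $m=o(g)$, some eigenvalue of $A$ in $H_0$, say the $i$-th, lies in $[m^2+5g,m^2+6g]$. The span of the first $i$ eigenfunctions in $H_0$ contains a unit field $Z$ such that $\mathcal T_mZ$ is orthogonal to the first $i-1$ of them. This $Z$ has all the required properties. $\square$

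### 4.2 One cycle

Fix a constant $K_0\ge2$, to be specified in Proposition 5.2, and put $N=K_0m$. We say that $y\in H$ is *at level $m$* if there is an $N$-regular field $Y$ with spectrum in $[m^2+2g,\infty)$ such that

$$y\approx_{\delta_N/3}Y,\qquad\|Y\|\le\exp(-m^{15/8}).$$

**Proposition 4.2** *Let $m$ be large and $m'=m+\lceil m^{3/4}\rceil$. Every field at level $m$ can be carried to level $m'$ by a stirring of duration at most $3\tau$. This stirring consists of $U_m$ and of pieces with $|f_U|+|\nabla U|\le1/N$.*

*Proof.* Let $t_1$ and $t_2$ be the least multiples of $3/N^2$ with $t_1\ge\tau$ and $t_2\ge\tau/20$. For both times, the number $\delta$ of Corollary 3.3 satisfies

$$\exp(-m^{7/4})\le\delta\le e^{-2m^2\tau}.$$

The smallness condition of that corollary therefore holds for all fields of norm at most $2\exp(-m^{15/8})$. Since $g\tau=m^{3/2}/\log^2m$, the number $e^{-g\tau/2}$ is smaller than any fixed power of $\delta_N$. Below, $y$ denotes the current state.

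*Step 1: passing to the wall mode.* The field $Y+\frac13\delta_N\|Y\|\varphi_m$ is $N$-regular, because its summands are $N$-regular and have disjoint spectra. The state $y$ is within relative distance $\delta_N$ of it. We follow this field for time $t_1$ by Corollary 3.3.

The second summand becomes $\varepsilon_1\varphi_m$, with $0<\varepsilon_1\le e^{-m^2\tau}\|Y\|$. The first then has norm at most $3\delta_N^{-1}e^{-g\tau}\varepsilon_1$. Hence $y\approx_{\delta_N/3}\varepsilon_1\varphi_m$.

*Step 2: adding a small swirl.* Let $X=\varphi_m+e^{-g\tau}Z$, with $Z$ from Lemma 4.1. The field $\varepsilon_1e^{t_2(A-\gamma_m)}X$ has spectrum in $[0,N^2]$. It differs from $\varepsilon_1\varphi_m$ by an orthogonal field of norm at most

$$\varepsilon_1e^{-g\tau+6gt_2}\le\varepsilon_1e^{-g\tau/2}.$$

We may thus follow it for time $t_2$. This gives $\|y-\varepsilon_2X\|\le2\varepsilon_2e^{-2m^2\tau}$, where $\varepsilon_2=\varepsilon_1e^{-\gamma_mt_2}$.

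*Step 3: damping the wall mode.* Now apply $U_m$. By Lemma 2.1,

$$\|y-\varepsilon_2\mathcal T_mX\|\le C\big(\varepsilon_2e^{-2m^2\tau}+(m\varepsilon_2)^{p/2}\big)\le C\varepsilon_2e^{-2m^2\tau}.$$

Put $W=\varepsilon_2e^{-g\tau}\mathcal T_mZ$. Lemma 4.1 gives

$$\varepsilon_2e^{-(m^2+8g)\tau}\le\|W\|\le\varepsilon_2,\qquad\|y-W\|\le2e^{-2g\tau}\|W\|.$$

*Step 4: smoothing.* Wait for time $1/N'$, where $N'=K_0m'$. The field $Y'=e^{-A/N'}W$ is $N'$-regular, and $\|Y'\|\ge e^{-N'}\|W\|$. By Lemma 2.1,

$$\|y-Y'\|\le C\big(e^{-2g\tau}\|W\|+(m\|W\|)^{p/2}\big)\le\tfrac13\delta_{N'}\|Y'\|.$$

The spectrum of $Y'$ lies in $[m^2+5g,\infty)$, while $(m')^2+2(m')^{7/4}=m^2+(4+o(1))g$. Finally,

$$\|Y'\|\le\exp(-m^{15/8}-m^2\tau)\le\exp\big(-(m')^{15/8}\big),$$

because $(m')^{15/8}-m^{15/8}=O(m^{13/8})=o(m^2\tau)$. So $y$ is at level $m'$. The total duration is at most $t_1+t_2+\tau+1/N'\le3\tau$. $\square$

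## 5 Simultaneous null control

### 5.1 Reaching the first level

To treat arbitrary initial values we stir so strongly that parts of the fluid become almost rigid. Approximating rigid bodies by regions of large viscosity is a known technique, see [17].

For a closed disk $B\subset\Omega$ with center $x_B$, let $e_B=\mathbf 1_B\,(x-x_B)^\perp\in H$.

**Lemma 5.1** *Let $\mathcal B$ be a finite family of disjoint closed disks in $\Omega$, and let $\Pi$ be the orthogonal projection onto the span of the $e_B$, $B\in\mathcal B$. Every $y_0\in H$ can be carried arbitrarily close to $\Pi y_0$ by stirrings of arbitrarily short duration.*

*Proof.* For small $d>0$, let $G$ be $\Omega$ with the closed rings $\{x\in B:\operatorname{dist}(x,\partial B)\le d\}$ removed. Cutting off $\Pi y_0$ radially within these rings gives smooth fields $v_d\in V$ with $Dv_d=0$ in $G$ and $v_d\to\Pi y_0$ in $H$ as $d\to0$.

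Choose $\chi\in C^\infty(\mathbb R^2;[0,1])$ with $\{\chi>0\}=G$. For small $s>0$, choose $\phi\in C_c^\infty((0,2s);[0,1])$ equal to $1$ on $[s^2,s]$. Set

$$U=\omega^{-1}\phi(t)\,\nabla^\perp(\chi\cos\omega x_1).$$

As $\omega\to\infty$, eventually $|U|\le2$, and $|DU|\to\infty$ in measure on $G$ for $t\in[s^2,s]$. Since $p>2$, we can choose $\omega=\omega(d,s)$ such that $|U|\le2$ and

$$\int_G(1+|DU|)^{2-p}dx\le s^4\quad\text{for }t\in[s^2,s].\tag{5.1}$$

By (2.4), $\sup_t\|y\|^2+\int_0^{2s}\mathcal E\le C$, independently of $d$ and $s$.

Test (2.3) with $v_d$. Since $U=0$ in the rings, we get $|(y(t)-y_0,v_d)|\le C_d\,s^{1/p}$. We now let $d\to0$, and let $s=s(d)\to0$ so fast that this bound tends to zero. Then

$$(y(t),\Pi y_0)=\|\Pi y_0\|^2+o(1)\quad\text{uniformly on }[0,2s].\tag{5.2}$$

There is $t_*\in[s^2,s]$ with $t_*\mathcal E(t_*)\le C/|\log s|$. Test (2.3) on $(0,t_*)$ with the fixed field $y_*=y(t_*)$. We use (2.1), the bound $|DU(t)|\le|DU(t_*)|$, and the inequalities of Hölder and Ladyzhenskaya. The result is

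$$|(y_*-y_0,y_*)|\le C\big[(t_*\mathcal E(t_*))^{1/2}+(t_*\mathcal E(t_*))^{1/p}\big]=o(1).\tag{5.3}$$

Moreover, (5.1) gives $\int_G|Dy_*|\le s^2\mathcal E(t_*)^{1/2}\le Cs$.

Extend $y_*$ by zero, and pass to a subsequence with weak limit $y_\infty$ in $L^2(\mathbb R^2)$. This limit is divergence-free, and $Dy_\infty=0$ off the circles $\partial B$. It therefore vanishes outside the disks. In each disk it is a rigid motion tangent to the boundary. Thus $y_\infty=\Pi y_\infty$.

By (5.3) and (5.2),

$$\lim\|y_*\|^2=(y_0,y_\infty)=(\Pi y_0,y_\infty)=\|\Pi y_0\|^2.$$

By (2.4), $\|y(2s)\|\le e^{Cs}\|y_*\|$. Together with (5.2), this proves $y(2s)\to\Pi y_0$. $\square$

**Proposition 5.2** *There is an absolute constant $K_0\ge2$ such that, for all large $m$, every nonzero $y_0\in H$ can be carried to level $m$ by a stirring of duration at most $1/m$.*

*Proof.* For $j=1,\dots,4m$, let $B_j$ be the disk with center $\frac12e^{i\pi j/(2m)}$ and radius $1/(8m)$. These disks are disjoint. Put $X=\sum_j(-1)^je_{B_j}$.

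*Step 1: properties of $X$.* This field changes sign under rotation by $\pi/(2m)$. It is therefore orthogonal to $H_0,\dots,H_{2m-1}$, and its spectrum lies above $4m^2$.

Radial cut-offs in the disks give $\tilde X\in V$ with $\|X-\tilde X\|\le\frac14\|X\|$ and $\|\nabla\tilde X\|\le Cm\|X\|$. So the part of $X$ with spectrum above $(4Cm)^2$ has norm at most $\frac12\|X\|$. Consequently $W=e^{-A/m^2}X$ satisfies $\|W\|\ge c\|X\|$ and $\|\nabla W\|\le m\|X\|$. We fix $K_0=\max\{2,1/c\}$. Then $e^{-A/N}W$ is $N$-regular.

*Step 2: a product of projections.* We claim that a product of projections as in Lemma 5.1 maps $y_0$ to $\varepsilon X$, with $\varepsilon\neq0$ as small as we please.

There is a disk $B$ with $(y_0,e_B)\ne0$. Otherwise all local averages of $\operatorname{curl}y_0$ against the kernels $(\rho^2-|x|^2)_+$ would vanish. This would give $\operatorname{curl}y_0=0$, and hence $y_0=0$.

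For nested disks $B\subset B'$ we have $(e_B,e_{B'})=\|e_B\|^2$. Project successively with the following single disks: $B$, a centered disk containing $B$, a very small centered disk, and $B^*=\{|x|\le\frac12\}$. This gives an arbitrarily small nonzero multiple of $e_{B^*}$.

For a disk $b\subset B^*$, the product $(e_{B^*},e_b)$ is positive. For a disk $b$ of small radius $\rho$ centered on $\partial B^*$, it equals $-\rho^3/3+O(\rho^4)$. By continuity there are disks $b_j\subset B_j$ with $(e_{B^*},e_{b_j})=(-1)^j\eta$, for one small $\eta>0$. Projecting with the family $\{b_j\}$ and then with $\{B_j\}$ maps $e_{B^*}$ to $\eta\|e_{B_1}\|^{-2}X$. This proves the claim.

*Step 3: conclusion.* Projections are contractions. Repeated use of Lemma 5.1 therefore carries $y_0$, within time $m^{-2}$, to within distance $\varepsilon^2$ of $\varepsilon X$. Then wait for time $m^{-2}+N^{-1}$.

For any $X'\in V$, Lemma 2.1 with $z=\varepsilon e^{-tA}X'$ shows that the final state satisfies

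$$\|y-\varepsilon e^{-A/N}W\|\le C|\varepsilon|\,\|X-X'\|+O(|\varepsilon|^{p/2})\quad\text{as }\varepsilon\to0.$$

Choose first $X'$ close to $X$, and then $|\varepsilon|$ small. Then $y$ is at level $m$. $\square$

### 5.2 The main result

**Theorem 5.3** *Let $\Omega$ be the unit disk and let Assumption 1 hold. Let $T>0$ and $u_0^1,\dots,u_0^n\in H$. Then there is a control $f$ with*

$$f\in C([0,T];L^q(\Omega))\ \text{ for all }q<\infty,\qquad|f(x,t)|\le C\big(1+|\log(1-|x|)|\big),$$

*such that the solutions of (1.1) with this control and these initial values satisfy*

$$u^1(T)=\dots=u^n(T)=0.$$

*The constant $C$ depends on the data.*

*Proof.* We first treat the two initial values $0$ and $y_0\neq0$. Choose a large $m_0$ and set $m_{k+1}=m_k+\lceil m_k^{3/4}\rceil$. Proposition 5.2 carries $y_0$ to level $m_0$. Proposition 4.2 then carries it through the levels $m_1,m_2,\dots$ in turn. The total duration $T_*$ satisfies

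$$T_*\le\frac1{m_0}+3\sum_k\frac{m_k^{-1/4}}{\log^2m_k}\le\frac1{m_0}+3\sum_k\frac{m_{k+1}-m_k}{m_k\log^2m_k}\le\frac C{\log m_0}.$$

Hence $T_*<T$ for large $m_0$.

Let $U$ be the concatenation of these stirrings. Set $f=f_U$ on $[0,T_*)$ and $f=0$ on $[T_*,T]$. This function is continuous on $\bar\Omega\times[0,T_*)$. In the cycle with index $m$, (4.1) and Proposition 4.2 give

$$|f|\le\frac1m+C\log m\;\mathbf 1_{\{1-r\le2m^{-1/8}\}}.\tag{5.4}$$

This proves the pointwise bound. It also shows that $f(t)\to0$ in every $L^q(\Omega)$, $q<\infty$, as $t\to T_*$.

By uniqueness, the two solutions are $U$ and $U+y$ on $[0,T_*)$. When level $m_k$ is reached, $U=0$ and $\|y\|\le2\exp(-m_k^{15/8})$. Both solutions are continuous with values in $H$. So both vanish at $T_*$, and they stay at rest afterwards.

For $n$ initial values we merge one pair at a time, as in the synchronization of finite automata [6]. Divide $[0,T]$ into $n$ intervals. On the $i$-th interval use the control just constructed, with $y_0$ the value of $u^i$ at the left endpoint. If that value is zero, use $f=0$.

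This brings $u^i$ to rest. The flows $u^1,\dots,u^{i-1}$ enter the interval at rest, so they also leave it at rest. All these controls vanish near the endpoints of their intervals, so they fit together continuously. $\square$

### 5.3 Controls with a time derivative

The opposite statement for more regular controls follows from the classical argument (2.6) and known regularity results.

**Proposition 5.4** *Let $f\in W^{1,q}(0,T;L^q(\Omega))$ for some $q>2$. Let $u^1,u^2$ solve (1.1) with this control and with distinct initial values in $V\cap W^{2+s,2}(\Omega)$, $s>0$. Then $u^1(T)\ne u^2(T)$.*

*Proof.* Under these hypotheses Kaplický's theorem [10], see also [18, Theorem 2.2], gives the following. After decreasing $q\in(2,3)$, on every interval $I=[t_0,T]$ with $t_0>0$,

$$u^i_t\in L^\infty(I;H)\cap L^2(I;V),\qquad\nabla u^i\in L^\infty(I;W^{1,q})\cap C(\bar\Omega\times I).$$

Let $\chi(t)$ be smooth and vanish near $t_0$. Then $w=\chi u^i_t$ is the unique weak solution of the equation linearized at $u^i$, with zero initial value and right-hand side $\chi f_t+\chi'u_t^i\in L^q$.

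The principal part of this equation has a continuous, symmetric, positive definite coefficient tensor. For such Stokes systems, right-hand sides in $L^q$ give solutions in $W^{1,q}(I;L^q)\cap L^q(I;W^{2,q})$, by Bothe and Prüss [4, Theorem 4.1]. The remaining terms are of lower order, since their $L^q(\Omega)$-norm is at most

$$C\|w\|_{W^{1,\infty}}\le\eta\|w\|_{W^{2,q}}+C_\eta\|w\|_{L^q(\Omega)}\quad\text{for every }\eta>0.$$

As $t_0$ and $\chi$ are arbitrary, $\nabla u^i_t\in L^1(I;L^\infty)$ for every such $I$.

The difference $z=u^1-u^2$ solves $z_t=P\operatorname{div}(\mathbb ADz)+v$, with $\mathbb A=\int_0^1\sigma'(Du^2+\vartheta Dz)\,d\vartheta$ and $\|v\|\le C\|\nabla z\|$. Choose $t_0$ with $z(t_0)\neq0$. As long as $z\ne0$, (2.6) gives

$$\dot\lambda\le C\big(1+\|\mathbb A_t\|_{L^\infty(\Omega)}\big)\lambda.$$

So $\lambda$ stays bounded, and $\log\|z\|$ stays bounded below up to time $T$. $\square$

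By interpolation, $F^s$ embeds into $W^{1+s/2,2}(0,T;W^{s',2})$ with $s'=s^2/(2+2s)$. Hence it embeds into $W^{1,q}(0,T;L^q)$ for some $q>2$, and the proposition covers $F^s$. For the initial values of [18, Assumption 1], one applies it on the extended time interval used there.

## 6 Concluding remarks

### 6.1 Two consequences

Take finitely many distinct initial values in $V\cap W^{2+s,2}(\Omega)$, at least two. Consider the problem of minimizing $\|f\|_{L^2(Q)}$ subject to $u^i(T)=0$ for all $i$. It is feasible by Theorem 5.3. It has a solution by the argument of [18, Proposition 2.1], since weak convergence of the states in $W^{1,2}(0,T;L^2)$ preserves the terminal conditions. By Proposition 5.4, the same problem has no feasible control in $F^s$.

Backward uniqueness already fails for small controls. If $y_0$ is itself at level $m_0$, the preparation in Section 5.1 is unnecessary. For each fixed $q<\infty$, (5.4) then shows that the control merging $0$ and $y_0$ tends to zero in $C([0,T];L^q)$ as $m_0\to\infty$.

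### 6.2 Limitations

Rotational symmetry is essential for Lemma 4.1, and we do not know whether Theorem 5.3 holds in general domains. The control depends on the given initial values, and its norm is not estimated in terms of them. The proof does not cover infinite sets of initial values, bounded controls, or controls supported in a subdomain.
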